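# The Sample Complexity of Distributionally Robust Variational Inequalities with Monotone Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many samples are needed to solve a Distributionally Robust Variational Inequality (DRVI) with $n$ variables in $r$ blocks, each block having its own worst-case distribution. The domain and data are bounded, the data are Lipschitz, and the underlying mapping is monotone whichever scenario each block faces. The DRVI itself need not be monotone. For $\chi^2$ ambiguity sets, small $\varepsilon$ and large $n\ge 4r$, the sample size needed for a block-averaged residual $\varepsilon$ is $\min\{n\varepsilon^{-2},r\varepsilon^{-4}\}$, up to logarithmic factors. A regularized Sample Average Approximation (SAA) attains this bound. No estimator does better, even for $r=1$ or for the Nash gap of two-player games. We also obtain bounds for general law invariant ambiguity sets and for strongly monotone scenarios. Under the same conditions on $\varepsilon$ and $n$, every nontrivial law invariant set bounded in $L_2$ rules out a dimension-free Monte Carlo rate.

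**Keywords** Distributional robustness, variational inequalities, sample average approximation, minimax sample complexity, stochastic games

**Mathematics Subject Classification (2020)** 90C33, 90C15, 62C20

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty compact convex set, whose points are split into blocks $x=(x_1,\dots,x_r)$. Let $\xi$ be a random vector with distribution $\mathbb P$ on $\Xi\subset\mathbb R^\ell$, and let $\mathfrak M$ be an ambiguity set built around $\mathbb P$. The DRVI of Sun, Shapiro and Chen [19] asks for $x\in X$ and $P=(P_1,\dots,P_r)$ such that

$$0\in\Phi_P(x)+\mathcal N_X(x),\qquad \Phi_P(x):=\big(\mathbb E_{P_i}[\Phi_i(x,\xi)]\big)_{i=1}^r,\tag{1}$$

$$P_i\in\arg\max_{Q\in\mathfrak M}\mathbb E_Q[\phi_i(x,\xi)],\qquad i=1,\dots,r,\tag{2}$$

where $\mathcal N_X$ is the normal cone. The model covers stochastic variational inequalities (SVIs), distributionally robust optimization (DRO) and distributionally robust games.

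In [19], limits of SAA solutions are shown to solve (1)–(2) when the worst-case density is unique and the empirical worst-case distributions converge. Two conditions are also given that together make the DRVI monotone. The first is monotonicity of $x\mapsto(\Phi_i(x,\xi_i))_{i=1}^r$ for all scenarios $\xi_1,\dots,\xi_r$. The second forces $\phi_i$ to depend only on $x_i$ and to have gradient $\Phi_i$. We keep the first condition, drop the second, and ask how large the sample must be.

Much is known for special cases. Monotone Lipschitz SVIs can be solved to residual $\varepsilon$ with about $\varepsilon^{-2}$ samples in any dimension [3,9,10]. Estimation of a single worst-case expectation is studied in [2,5,12], and for a $\chi^2$ ball it also takes about $\varepsilon^{-2}$ samples. Convex DRO over a $\chi^2$ ball takes at most about $\varepsilon^{-3}$ samples in any dimension [11]. For variational inequalities defined by the Average Value-at-Risk, Cherukuri [4] obtains sample sizes that grow with $n$. Algorithms and computational complexity for distributionally robust games are treated in [1,7]. We know of no published minimax result for (1)–(2).

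For a $\chi^2$ ball and scenarios with monotonicity modulus $\mu\ge0$, our answer is

$$N\ \approx\ \min\Big\{n,\ \frac r{\mu^2},\ \frac r{\varepsilon^2}\Big\}\cdot\frac1{\varepsilon^2},\tag{3}$$

up to logarithmic factors. Here the data are bounded and Lipschitz, and the residual is averaged over the blocks. The lower bound assumes that $\mu$ and $\varepsilon$ are small, that $n\ge4r$ is large, and that $r\ge4$ if $\mu>\varepsilon$. The contributions behind (3) are as follows.

- We bound the residual of every solution of a regularized SAA problem, for every law invariant ambiguity set. The first factor in (3) plays the role of the dimension. Neither solutions nor worst-case distributions need to be unique.
- We prove a lower bound for all estimators, with no restriction on computation. For $\mu\le\varepsilon$ and $r\ge2$ it holds for games in which every player has a dominant strategy in every scenario. Thus the sample must grow linearly with the number of players, although all of them use the same observations.
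- We show that the bounds match, up to logarithms, for Cressie–Read balls of order $p\in(1,2]$. In particular, with a $\chi^2$ ball and in high dimension, two-player games need order $\varepsilon^{-4}$ samples. This exceeds the known upper bounds for both monotone SVIs and convex DRO.

The upper bound uses Maurey's sampling argument [15], which was applied to equilibria in [13]. It also uses the covers of linear functions from [21], and symmetrization and chaining [20]. The lower bound encodes paths in a Lipschitz vector field, as in [8,16]. Those works bound queries or computation, whereas our estimator sees each sampled function in full. The use of exponentially many nearly orthogonal directions, some of which the sample misses, follows Feldman's lower bound for empirical risk minimization [6].

Section 2 formulates the problem. Sections 3 and 4 give the upper and lower bounds, and section 5 evaluates them for specific ambiguity sets. Two longer proofs are in the Appendix.

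## 2 Formulation of the sampling problem

We write $|\cdot|$ for the Euclidean norm, $\|v\|_r:=|v|/\sqrt r$ for the root mean square over the blocks, and $\Pi_X$ for the projection onto $X$. The distribution $\mathbb P$ is nonatomic, and $\xi^1,\dots,\xi^N$ is an iid sample from it.

**Definition 1** An *ambiguity type* is a nonempty, convex, $L_1$-closed, law invariant set $\mathfrak A$ of probability densities on $[0,1]$. It is *nontrivial* if $\mathfrak A\ne\{1\}$. The set $\mathfrak M$ consists of all $Q\ll\mathbb P$ whose density has the same distribution as some element of $\mathfrak A$. The set $\mathfrak M^N$ consists of all measures $N^{-1}\sum_j\zeta_j\delta_{\xi^j}$ such that the step function with values $\zeta_1,\dots,\zeta_N$ on $N$ equal subintervals belongs to $\mathfrak A$.

This is the construction of [19, section 4]. Let $\mathcal R(Z):=\sup_{Q\in\mathfrak M}\mathbb E_Q[Z]$, and define $\mathcal R_N$ from $\mathfrak M^N$ in the same way. We use the following standard facts (see [17] and [18, section 6.3]).

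Both ambiguity sets are convex. Replacing $Z$ by its conditional expectation on a finite partition does not increase $\mathcal R(Z)$. For bounded $Z$,

$$\mathcal R(Z)=\sup_{\sigma\in\mathfrak S}\int_0^1\sigma(t)Z^*(t)\,dt,\tag{4}$$

where $\mathfrak S$ is the set of nonincreasing elements of $\mathfrak A$ and $Z^*$ is the nonincreasing rearrangement of $Z$. The same formula, applied to the empirical distribution, gives $\mathcal R_N$.

Our bounds involve two moduli of the type:

$$\omega_0(q):=\sup_{\sigma\in\mathfrak S}\int_0^q\sigma(t)\,dt,\qquad \omega(q):=\sup_{\sigma\in\mathfrak S}\int_0^1\sigma(t)\min\{1,\sqrt{q/t}\}\,dt .$$

Thus $\omega_0(q)$ is the worst-case probability of an event of nominal probability $q$. Both moduli are nondecreasing, and $q\le\omega_0(q)\le\omega(q)$ for $q\le1$. Also $\omega_0(q/2)\ge\omega_0(q)/2$, and $\omega(\gamma^2q)\le\gamma\omega(q)$ for $\gamma\ge1$.

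**Assumption 1** *The mappings $\Psi_i:=(\Phi_i,\phi_i)$ are measurable in $\xi$. There are $L\ge1$ and $\mu\in[0,1]$ such that, for all $x,x'\in X$ and $\xi_1,\dots,\xi_r\in\Xi$:*

(a) $|x_i|\le L$ *and* $|\Psi_i(x,\xi_i)|\le L$ *for every* $i$;

(b) $\sum_i|\Psi_i(x,\xi_i)-\Psi_i(x',\xi_i)|^2\le L^2|x-x'|^2$;

(c) $\sum_i(x_i-x_i')^\top(\Phi_i(x,\xi_i)-\Phi_i(x',\xi_i))\ge\mu|x-x'|^2$.

Part (c) with $\mu=0$ is condition (b) of [19, Proposition 3], written without derivatives.

**Definition 2** Put $\Delta_i(x,P):=\mathcal R(\phi_i(x,\cdot))-\mathbb E_{P_i}[\phi_i(x,\xi)]$. The *residual* of $x\in X$ is

$$\operatorname{res}(x):=\inf_{P\in\mathfrak M^r}\Big\{\|x-\Pi_X(x-\Phi_P(x))\|_r+\|\Delta(x,P)\|_r\Big\}.$$

The two terms measure the violations of (1) and (2). When the set of densities is weakly compact, as in [19], the residual vanishes exactly at the solutions.

*Example 1* Suppose that $X=X_1\times\dots\times X_r$. Let $G=\mathbb E_{P_i}[\Phi_i(x,\xi)]$, $\bar x_i=\Pi_{X_i}(x_i-G)$ and $\rho_i=|x_i-\bar x_i|$. For $v\in X_i$, the projection inequality gives $G^\top(\bar x_i-v)\le(x_i-\bar x_i)^\top(\bar x_i-v)\le2L\rho_i$. Hence

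$$\mathbb E_{P_i}[\Phi_i(x,\xi)]^\top(x_i-v)\le3L\rho_i\qquad\text{for all }v\in X_i.\tag{5}$$

If also $\Phi_i=\nabla_{x_i}\phi_i$, the DRVI describes a game, whose average Nash gap is

$$\operatorname{gap}(x):=\frac1r\sum_{i=1}^r\Big[\mathcal R(\phi_i(x,\cdot))-\min_{v\in X_i}\mathcal R(\phi_i(v,x_{-i},\cdot))\Big].$$

Assumption 1(c) makes $\phi_i$ convex in $x_i$. By (5), the $i$th bracket is at most $\Delta_i+3L\rho_i$. Therefore

$$\operatorname{gap}(x)\le3L\operatorname{res}(x).\tag{6}$$

**Definition 3** An *estimator* is a possibly randomized map from samples to $X$. It may depend on $X,\Phi,\phi$ and $\mathfrak A$, but not on $\mathbb P$. Given $\mathfrak A,n,r,\mu,L$, let $N^*(\varepsilon)$ be the least $N$ such that every instance satisfying Assumption 1 has an estimator $\hat x$ with $\Pr\{\operatorname{res}(\hat x)\le\varepsilon\}\ge1/2$ for every nonatomic $\mathbb P$.

## 3 Convergence rate of the SAA

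For $\lambda\in[0,1]$, consider the regularized SAA problem

$$0\in\Phi_P(x)+\lambda x+\mathcal N_X(x),\qquad P_i\in\arg\max_{Q\in\mathfrak M^N}\mathbb E_Q[\phi_i(x,\xi)],\quad i=1,\dots,r.\tag{7}$$

This is a continuous finite dimensional variational inequality on a compact convex set, so it has a solution. Define

$$d_\lambda:=\min\Big\{n,\ \frac r{\max\{\mu,\lambda\}^2}\Big\},$$

with $r/0=\infty$. Note that $d_\lambda\ge r$. In this section and in the proof of Proposition 1, $C$ denotes constants that depend only on $L$.

**Theorem 1** *Suppose Assumption 1 holds, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every solution $\hat x$ of* (7) *satisfies*

$$\operatorname{res}(\hat x)\le L\lambda+C\omega(q_N),\qquad q_N:=\frac{\big(d_\lambda\log(3N)+\log(1/\alpha)\big)\log^2(3N)}N .$$

The reason is that, however the criteria $\phi_i$ select the distributions, the solution lies in a small set. For a finite $S\subset\Xi$, let $K(S)$ be the set of all $x$ that solve the inclusion in (7) for *some* probability measures $P_1,\dots,P_r$ on $S$.

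**Lemma 1** *Suppose Assumption 1 holds and $|S|\le2N$. For every integer $t\ge0$ there is a set $K_t\subset X$ with $\log|K_t|\le C4^td_\lambda\log(3N)$ such that every point of $K(S)$ is within $\|\cdot\|_r$-distance $2^{-t}$ of $K_t$.*

*Proof* By comparison of volumes, $X$ has a net of the required radius with at most $(1+2^{t+1}L)^n$ points. This settles the case $d_\lambda=n$.

Otherwise $\nu:=\max\{\mu,\lambda\}>0$. Integrating Assumption 1(c) against $P_1\times\dots\times P_r$ shows that $x\mapsto\Phi_P(x)+\lambda x$ is $\nu$-strongly monotone. So the inclusion has a unique solution $x(P)$, and

$$\nu\,|x(P')-x(P)|\le|\Phi_{P'}(x(P))-\Phi_P(x(P))|.$$

Let $P_i'$ be the empirical measure of $m=\lceil4^tL^2/\nu^2\rceil$ independent draws from $P_i$. The right side has mean square at most $rL^2/m$. Hence some realization satisfies $\|x(P')-x(P)\|_r\le2^{-t}$. There are at most $(2N)^{rm}$ possible tuples $P'$, and their solutions form $K_t$. □

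Define

$$e_i(x):=\sup_{|u|\le1}\big|\mathcal R_N(u^\top\Psi_i(x,\cdot))-\mathcal R(u^\top\Psi_i(x,\cdot))\big|.$$

**Proposition 1** *Suppose Assumption 1 holds, and let $S=\{\xi^1,\dots,\xi^N\}$. With probability at least $1-\alpha$, we have $\|e(x)\|_r\le C\omega(q_N)$ for all $x\in K(S)$.*

The proof is given in the Appendix.

*Proof of Theorem 1* Let $(\hat x,\hat P)$ solve (7), so that $\hat x\in K(S)$. Consider the convex sets of vectors $\mathbb E_Q[\Psi_i(\hat x,\xi)]$ with $Q\in\mathfrak M^N$ and with $Q\in\mathfrak M$. The number $e_i(\hat x)$ is the largest difference of their support functions on the unit ball, so it is their Hausdorff distance.

Hence, up to an arbitrarily small error, there is $P_i\in\mathfrak M$ with $|\mathbb E_{P_i}\Psi_i-\mathbb E_{\hat P_i}\Psi_i|\le e_i(\hat x)$. Since

$$\mathcal R(\phi_i)\le\mathcal R_N(\phi_i)+e_i(\hat x)=\mathbb E_{\hat P_i}[\phi_i]+e_i(\hat x),$$

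we get $\Delta_i(\hat x,P)\le2e_i(\hat x)$. Moreover $\hat x=\Pi_X(\hat x-\Phi_{\hat P}(\hat x)-\lambda\hat x)$, and $\Pi_X$ is nonexpansive. Therefore $\operatorname{res}(\hat x)\le L\lambda+3\|e(\hat x)\|_r$, and Proposition 1 applies. □

*Remark 1* The proofs are unchanged if the blocks have different ambiguity types, with $\omega$ taken as the largest of their moduli.

## 4 Lower bounds for all estimators

For a nontrivial type, $\theta:=2\omega_0(1/2)-1$ is positive. Indeed, a concave function that equals $t$ at $t=0,\frac12,1$ equals $t$ throughout $[0,1]$.

**Theorem 2** *There are absolute constants $L_0$ and $C_0$ with the following property. Let $\mathfrak A$ be nontrivial, let $\varepsilon>0$ and $\mu\ge0$, and put $a=C_0/\theta$ and $\bar\mu=\max\{\mu,\varepsilon\}$. Suppose:*

(a) $n\ge\max\{4r,C_0\}$ *and* $\bar\mu\le a^{-2}$;

(b) $\mu\le\varepsilon$ *or* $r\ge4$;

(c) $0<q_0<q\le1$ *satisfy* $\omega_0(q_0)\le\varepsilon$ *and* $\omega_0(q)\ge a\varepsilon$.

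*Then there is an instance satisfying Assumption 1 with $L=L_0$ such that, whenever*

$$N\le\frac{D}{C_0\,q\log(q/q_0)},\qquad D:=\min\Big\{n,\frac r{(a\bar\mu)^2}\Big\},\tag{8}$$

*every estimator has $\Pr\{\operatorname{res}(\hat x)>\varepsilon\}\ge3/4$ for some nonatomic $\mathbb P$. If $\mu\le\varepsilon$ and $r\ge2$, the instance is a game and the same holds for $\operatorname{gap}(\hat x)$.*

### 4.1 A hidden matching

We start from a vector field with exponentially many zeros and cancel all but one of them in pairs. The pairing is known only through the sample.

Let $W$ be a finite set with a distinguished element $o$. A *matching* is a set $\pi\subset W\times(W\setminus\{o\})$ in which every $l\ne o$ occurs exactly once as a second entry and all first entries are distinct. Exactly one element of $W$ is not a first entry. We call it $j(\pi)$.

**Proposition 2** *There are absolute constants $R\ge1$, $d_*$ and $c_*>0$ such that, for every $d\ge d_*$, there exist:*

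- *a set $W$ with $|W|\ge2^{d/100}$, and disjoint balls $Y_j\subset\mathbb R^d$, $j\in W$;*
- *mappings $g,V_0,V_1,V_2:\mathbb R^d\to\mathbb R^d$;*
- *functions $A_c(\cdot,E):\mathbb R^d\to[0,1]$, for $c=0,1,2$ and $E\subset W\times W$,*

*with the following properties.*

(i) *We have $|g(y)|_\infty+\sum_c|V_c(y)|_\infty\le R$. Each coordinate of $g$ and $V_c$, and each $A_c(\cdot,E)$, is Lipschitz with constant $R/\sqrt d$.*

(ii) *For every matching $\pi$ and all $y,c$, there is a pair $e\in\pi$ such that $A_c(y,E)=A_c(y,\pi)$ whenever $e\in E\subset\pi$. If $V_c(y)\neq0$, then $A_c(y,\pi)\in\{0,1\}$.*

(iii) *For every matching $\pi$, the field*

$$F_\pi(y):=-y+g(y)+\sum_{c}A_c(y,\pi)V_c(y)$$

*satisfies $|F_\pi(y)|\ge c_*\sqrt d$ for all $y\notin Y_{j(\pi)}$.*

The proof is given in the Appendix. The essential feature is that $\pi$ enters $F_\pi$ through only three scalars. This lets the cost of observing a rare event multiply the dimension $d$.

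Put $k=\lfloor\min\{n/r-3,(a\bar\mu)^{-2}\}\rfloor$, so that $k\ge1$ and $rk\ge D/8$. We use Proposition 2 with $d=mk$, where the integer $m\ge r/7$ is specified in section 4.2. Then $d\ge D/56$. Condition (a) gives $D\ge C_0$, so $d\ge d_*$ when $C_0$ is large.

Write $[y]_i\in\mathbb R^k$ for the $i$th block of $y\in\mathbb R^d$. On $[-R,R]^d$ we have $k^{-1/2}|[F_\pi(y)]_i|\le2R$, so (iii) gives

$$\frac1m\sum_{i=1}^mk^{-1/2}\big|[F_\pi(y)]_i\big|\ge\frac{c_*^2}{2R}\qquad\text{for }y\in[-R,R]^d\setminus Y_{j(\pi)}.\tag{9}$$

Each matching defines a distribution $\mathbb P_\pi$ of $\xi=(s,s',\mathbf 1_B,E,U)$ as follows.

- The event $B$ has probability $q$.
- Outside $B$, the set $E$ is empty. On $B$, it is obtained by deleting each pair of $\pi$ independently with probability $q_0/q$.
- The variables $s\in\{\pm1\}^k$, $s'\in\{\pm1\}^3$ and $U\in[0,1]$ are uniform, and independent of each other and of $(\mathbf 1_B,E)$.

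The coordinate $U$ only serves to make $\mathbb P_\pi$ nonatomic.

**Lemma 2** *If* (8) *holds and $C_0$ is large, then for every rule that guesses $j(\pi)$ from $N$ samples there is a $\pi$ for which it succeeds with probability at most $1/4$.*

*Proof* Draw $\pi$ uniformly. Let $J$ count the samples in $B$, and let $Z$ count the pairs of $\pi$ that occur in no sampled set $E$. All matchings containing the observed pairs have the same likelihood. So, given the sample, $j(\pi)$ is uniform on the $Z+1$ elements not observed as first entries.

Given $J$, the variable $Z$ is binomial with parameters $|W|-1$ and $(q_0/q)^J$. Therefore $\mathbb E[(Z+1)^{-1}\mid J]\le(q/q_0)^J/|W|$. By Markov's inequality, $J\le8Nq$ with probability at least $7/8$. The success probability is thus at most

$$\tfrac18+e^{8D/C_0}\,2^{-D/5600},$$

which is at most $1/4$ for large $C_0$, because $D\ge C_0$. □

**Lemma 3** *Under $\mathbb P_\pi$, we have $\mathcal R(s^\top u)\ge\theta|u|/2$ for $u\in\mathbb R^k$, and $\mathcal R(\mathbf 1_Bs_c')\ge\theta\omega_0(q)/3$.*

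*Proof* Let $Z$ be a symmetric bounded variable. Splitting $\{Z=0\}$ in half gives a sign $\varsigma$ with mean zero and $\varsigma Z=|Z|$. Conditioning on $\varsigma$ yields

$$\mathcal R(Z)\ge\mathbb E|Z|\,\mathcal R(\varsigma)=\theta\,\mathbb E|Z|.$$

The first claim now follows from Khintchine's inequality.

For $Z=\mathbf 1_Bs_c'$ we obtain $\mathcal R(Z)\ge\theta q$. Conditioning instead on $\{Z=1\}$ and its complement gives $\mathcal R(Z)\ge\omega_0(q/2)-q/2$. Hence $(1+1/(2\theta))\mathcal R(Z)\ge\omega_0(q)/2$. Since $\theta\le1$, the second claim follows. □

### 4.2 Construction of the DRVI

*Proof of Theorem 2* We construct an instance that does not depend on $\pi$. In it, every $x$ with error at most $\varepsilon$ under $\mathbb P_\pi$ will determine a point $y\in Y_{j(\pi)}$. Since the balls $Y_j$ are disjoint, Lemma 2 then proves the theorem. Unused coordinates are fixed at zero.

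**The case $\mu\le\varepsilon$.** Let $m=\max\{1,\lfloor r/2\rfloor\}$, and for every block let

$$X_i=k^{-1/2}[-R,R]^k\times[0,1]^3 .$$

Put $x'=x$ if $r=1$, and $x'=(x_{m+1},\dots,x_{2m})$ otherwise. Write $x_i'=(k^{-1/2}[y]_i,z_i)$, which defines $y\in[-R,R]^d$. For $i\le m$, define the target

$$T_i(x,E):=\Big(k^{-1/2}\Big[g(y)+\sum_cz_{ic}V_c(y)\Big]_i,\ \big(A_c(y,E)\big)_{c=0}^2\Big)\in X_i .$$

If $r\ge2$, put $T_{m+i}(x,E)=x_i$, and give a remaining odd block the target $0$. With $\eta=(k^{-1/2}s,\mathbf 1_Bs')$, set

$$\Phi_i(x,\xi)=\mu x_i+\eta,\qquad\phi_i(x,\xi)=\frac\mu2|x_i|^2+\eta^\top\big(x_i-T_i(x,E)\big).\tag{10}$$

For $r\ge2$, the target $T_i$ does not depend on $x_i$, so (10) is a game.

We have $|\eta|\le2$. By Proposition 2(i), the change in $T_i$, $i\le m$, between $x$ and $\tilde x$ is at most an absolute constant times $|x-\tilde x|/\sqrt m+|z_i-\tilde z_i|$, uniformly in $E$. Thus Assumption 1 holds with an absolute constant $L_0$.

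Fix $\pi$ and $x$, and let $u_i=x_i-T_i(x,\pi)$. By Proposition 2(ii), replacing $E$ by $\pi$ in (10) changes $\phi_i$ by at most a sum of three indicators of events of probability $q_0$. By condition (c), this changes every $\mathbb E_Q[\phi_i]$, $Q\in\mathfrak M$, by at most $3\varepsilon$.

Split $u\in\mathbb R^{k+3}$ into its first $k$ coordinates and three scalars. One of these four parts has norm at least $|u|/2$. Condition on the corresponding part of $\eta$ and apply Lemma 3. Since $k^{-1/2}\ge a\varepsilon$ and $\omega_0(q)\ge a\varepsilon$, we obtain

$$\mathcal R(\eta^\top u)\ge\frac{C_0\varepsilon}6|u|.\tag{11}$$

Take $C_0\ge12L_0$, so that $\mu L_0\le C_0\varepsilon/12$. If $r\ge2$, consider the deviation of player $i$ to $T_i(x,\pi)$. It raises the quadratic term by at most $\mu L_0|u_i|$, and so (11) gives

$$\operatorname{gap}(x)\ge\frac{C_0\varepsilon}{12}\cdot\frac1r\sum_i|u_i|-6\varepsilon.\tag{12}$$

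If $r=1$, then (5) gives $\mathbb E_P[\eta]^\top u_1\le3L_0\rho_1+\mu L_0|u_1|$ for every $P\in\mathfrak M$. With (11), this shows that $\Delta_1+3L_0\rho_1$ is at least the right side of (12). In view of (6), that right side is a lower bound on $3L_0\operatorname{res}(x)$ for every $r$.

Finally,

$$k^{-1/2}\big|[F_\pi(y)]_i\big|\le(1+R)\,|x_i'-T_i(x,\pi)|,\qquad\sum_{i\le m}|x_i'-T_i(x,\pi)|\le\sum_{i\le r}|u_i|.$$

If $y\notin Y_{j(\pi)}$, then (9) bounds $r^{-1}\sum_i|u_i|$ below by a positive absolute constant. For large $C_0$, the right side of (12) therefore exceeds $3L_0\varepsilon$, as required.

**The case $\mu>\varepsilon$, $r\ge4$.** Let $m=\lfloor r/4\rfloor$. We use $m$ vector blocks $x_i=k^{-1/2}[y]_i$ with $y\in[-R,R]^d$, and $3m$ scalar blocks $z_{ic}\in[-1,1]$. Any remaining blocks, and their data, are zero.

Put $b=\mathcal R(\mathbf 1_Bs_c')$ and $\nu=\max\{\mu,b\}\le1$. The number $b$ does not depend on $\pi$, and $b\ge C_0\varepsilon/3$ by Lemma 3. Define

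$$\hat A_{ic}=\Pi_{[0,1]}\Big(\frac{1+\nu z_{ic}/b}2\Big),\qquad u_i=x_i-k^{-1/2}\Big[g(y)+\sum_c\hat A_{ic}V_c(y)\Big]_i .$$

The data of the vector and scalar blocks are

$$\begin{aligned}\Phi_i&=\mu x_i+k^{-1/2}s,&\phi_i&=(b/\nu)\,k^{-1/2}s^\top u_i,\\ \Phi_{ic}&=\nu z_{ic}+\mathbf 1_Bs_c',&\phi_{ic}&=(1-2A_c(y,E))\,\mathbf 1_Bs_c'.\end{aligned}$$

The factor $b/\nu\le1$ offsets the Lipschitz constant of $\hat A_{ic}$. So Assumption 1 again holds with an absolute $L_0$.

Fix $\pi$, $x$ and $P$. Lemma 3 gives $\mathcal R(k^{-1/2}s^\top u_i)\ge C_0\mu|u_i|/2$. Together with (5), this yields $C_0\mu|u_i|/3\le(\nu/b)\Delta_i+3L_0\rho_i$. Since $\mu b/\nu=\min\{\mu,b\}\ge\varepsilon$, we have

$$\frac{C_0\varepsilon}3|u_i|\le\Delta_i+3L_0\rho_i.\tag{13}$$

Now suppose that $V_c(y)\ne0$, so that $A:=A_c(y,\pi)\in\{0,1\}$. Let $w=\mathbb E_{P_{ic}}[\mathbf 1_Bs_c']\in[-b,b]$. Replacing $E$ by $\pi$ changes every $\mathbb E_Q[\phi_{ic}]$ by at most $2\varepsilon$, whence

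$$\Delta_{ic}\ge|w-(1-2A)b|-4\varepsilon.$$

Also $|(1-\nu)z_{ic}-w|\le1$, so $\rho_{ic}=|\nu z_{ic}+w|$. It follows that

$$2b\,|\hat A_{ic}-A|\le\rho_{ic}+\Delta_{ic}+4\varepsilon.\tag{14}$$

We have

$$k^{-1/2}|[F_\pi(y)]_i|\le|u_i|+R\sum_{c:\,V_c(y)\ne0}|\hat A_{ic}-A_c(y,\pi)|.$$

Insert (13) and (14), average over $i$, and take the infimum over $P$. The left side of (9) is then at most an absolute constant times $(\operatorname{res}(x)+\varepsilon)/(C_0\varepsilon)$. For large $C_0$, the inequality $\operatorname{res}(x)\le\varepsilon$ therefore forces $y\in Y_{j(\pi)}$. □

## 5 Examples of ambiguity sets

In this section $L\ge L_0$ and $n\ge\max\{4r,C_0\}$, and either $\mu\le\varepsilon$ or $r\ge4$. We assume that $\max\{\mu,\varepsilon\}$ is below a positive threshold. This threshold and the constants $c,C>0$ depend only on $\mathfrak A$ and $L$. Recall that $d_\varepsilon=\min\{n,r/\mu^2,r/\varepsilon^2\}$.

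**Corollary 1** *Let $\mathfrak A$ be the Cressie–Read ball of densities with $\int_0^1\zeta^p\le1+\kappa$, where $\kappa>0$ and $1<p\le2$. Then*

$$c\,d_\varepsilon\,\varepsilon^{-p/(p-1)}\le N^*(\varepsilon)\le C\,d_\varepsilon\,\varepsilon^{-p/(p-1)}\log^4(r/\varepsilon).$$

*The upper bound is attained by* (7) *with $\lambda=\varepsilon/(2L)$.*

*Proof* Put $\gamma=1-1/p$. Hölder's inequality gives, for $q\le1$,

$$\omega_0(q)\le Cq^\gamma,\qquad \omega(q)\le Cq^\gamma\sqrt{1+\log(1/q)}.$$

For $w=cq^\gamma$, the density $1-w+(w/q)\mathbf 1_{[0,q]}$ belongs to $\mathfrak A$. Hence $\omega_0(q)\ge cq^\gamma$. The lower bound follows from Theorem 2, with $q_0$ and $q$ constant multiples of $\varepsilon^{1/\gamma}$. The upper bound follows from Theorem 1, since $d_\lambda\le4L^2d_\varepsilon$ and $d_\varepsilon\le r/\varepsilon^2$. □

The case $p=2$ is the $\chi^2$ ball, the type used in the numerical examples of [19]. It gives (3).

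**Corollary 2** *Let $\mathfrak A$ be nontrivial and bounded in $L_2$. Then*

$$\frac{c\,d_\varepsilon}{\varepsilon\log(1/\varepsilon)}\le N^*(\varepsilon)\le\frac{C\,d_\varepsilon\log^4(r/\varepsilon)}{\varepsilon^2}.$$

*Proof* The upper estimates in the previous proof hold with $\gamma=1/2$. For the lower bound, apply Theorem 2 with $q=a\varepsilon$ and $q_0=c\varepsilon^2$. □

Thus, for $\mu=0$ and $n\ge r/\varepsilon^2$, any fixed nontrivial set of this kind requires at least order $r\varepsilon^{-3}/\log(1/\varepsilon)$ samples.

*Example 2* For the Average Value-at-Risk, $\mathfrak A$ consists of the densities bounded by $1/\beta$, where $\beta\in(0,1)$. Here $\omega_0(q)=\min\{1,q/\beta\}$ and $\omega(q)\le2\sqrt{q/\beta}$. Hence

$$c\,d_\varepsilon\,\varepsilon^{-1}\le N^*(\varepsilon)\le C\,d_\varepsilon\,\varepsilon^{-2}\log^3(r/\varepsilon).$$

Up to logarithms, these bounds determine the dependence on $n$, $r$ and $\mu$. They leave a gap of one power of $\varepsilon$.

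## 6 Concluding remarks

With bounded Lipschitz data and monotone scenarios, a DRVI can be solved from a sample whose size does not depend on the dimension. Each worst-case distribution contributes up to $\varepsilon^{-2}$ effective dimensions. For $\chi^2$ balls, and for Cressie–Read balls of order at most two, this cost is unavoidable. In those cases regularized SAA is optimal up to logarithms in the range covered by section 5.

We have not determined the exact power of $\varepsilon$ for the Average Value-at-Risk, nor the sharp bound for $r\le3$ when $\mu$ is much larger than $\varepsilon$. The upper bound controls an average over the blocks, not the worst block. It also does not address the cost of solving the generally nonmonotone problem (7).

## 7 Appendix

The proof of Proposition 1 uses two lemmas. The first treats one fixed random variable.

**Lemma 4** *If $|Z|\le1$, then $\mathbb E(\mathcal R_N(Z)-\mathcal R(Z))^2\le16\,\omega(1/N)^2$.*

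*Proof* Let $G_\sigma(t)=\int_0^t\sigma$. Let $p=\mathbb P(Z>z)$, and let $\hat p$ be its empirical estimate. By (4),

$$|\mathcal R_N(Z)-\mathcal R(Z)|\le\int_{-1}^1\sup_{\sigma\in\mathfrak S}|G_\sigma(\hat p)-G_\sigma(p)|\,dz .$$

If $p\ge1/N$, concavity bounds the integrand by $\omega_0(p)|\hat p-p|/p$. Its $L_2$ norm is then at most $\omega_0(p)/\sqrt{Np}\le\omega(1/N)$.

If $p<1/N$, the integrand is at most $\omega_0(|\hat p-p|)\le\omega_0(1/N)(1+N|\hat p-p|)$. Its $L_2$ norm is then at most $2\omega(1/N)$. Minkowski's inequality completes the proof. □

The second lemma is deterministic. For $f\in[-1,1]^N$, put

$$H_f(\tau)=\sum_j(f_j-\tau)_+,\qquad M_f(\tau)=|\{j:f_j>\tau\}|.$$

**Lemma 5** *Let $f,f'\in[-1,1]^N$ and $\eta>0$. If $|H_f-H_{f'}|\le\eta\sqrt{M_f+M_{f'}}$ on $[-1,1]$, then $|\mathcal R_N(f)-\mathcal R_N(f')|\le3\omega(\eta^2/N)$.*

*Proof* The sum of the $l$ largest entries of $f$ is $S_l(f)=\min_\tau\{l\tau+H_f(\tau)\}$. The minimum is attained at the $l$th largest entry $\tau_0$.

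Put $G=H_{f'}-H_f$. For $\tau\ge\tau_0$ we have $M_f\le l$, and $-G'=M_{f'}-M_f$ except at finitely many points. The hypothesis, which is trivial for $\tau>1$, gives

$$G^2\le\eta^2(2l-G')\qquad\text{for }\tau\ge\tau_0.$$

Let $\tau_1=\tau_0+\eta/\sqrt l$, and suppose that $G(\tau_1)>2\eta\sqrt l$. Wherever $G$ exceeds this level, $-G'\ge G^2/(2\eta^2)$. So $G$ exceeds it throughout $[\tau_0,\tau_1]$, and $(1/G)'\ge1/(2\eta^2)$ there. Integration gives $1/G(\tau_1)>1/(2\eta\sqrt l)$, a contradiction. Therefore

$$S_l(f')\le l\tau_1+H_f(\tau_1)+G(\tau_1)\le S_l(f)+3\eta\sqrt l .$$

The same holds with $f$ and $f'$ exchanged, and also $|S_l(f)-S_l(f')|\le2l$. With $q=\eta^2/N$, it follows that

$$\Big|\int_0^t(f^*-f'^*)\Big|\le3\int_0^t\min\{1,\sqrt{q/v}\}\,dv$$

at every $t=l/N$. Between these points the integral on the left is affine and the right side is concave, so the inequality holds on all of $[0,1]$. Every $\sigma\in\mathfrak S$ is a nonnegative mixture of indicators of intervals $[0,t]$. The claim now follows from (4). □

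**Proof of Proposition 1.** Divide the $\Psi_i$ by $L$, keeping the sets $K(\cdot)$ unchanged. Put $\Gamma=d_\lambda\log(3N)+\log(1/\alpha)$ and $T=\lceil\log_2(2N)\rceil$.

Let $S'$ be an independent second sample, with empirical functional $\mathcal R_N'$. Condition on the $N$ unordered pairs $\{\xi^j,\xi'^j\}$, so that the order within each pair is given by an independent fair sign. Functions on the pooled sample are regarded as vectors in $\mathbb R^{2N}$. For such a vector, let $\Lambda(h)=\sum_j(h(\xi^j)-h(\xi'^j))$. Hoeffding's inequality gives

$$\Pr\{|\Lambda(h)|>2v|h|\}\le2e^{-v^2}.\tag{A1}$$

*Step 1: finite approximations.* Let $K_t$ be the nets of $K(S\cup S')$ given by Lemma 1.

Fix $i$ and $x'\in K_t$, and let $\psi$ range over the $2N$ pooled values of $\Psi_i(x',\cdot)$. Given $|u|\le1$, start from $u'=0$. While $\pm(u-u')^\top\psi>2^{-t}$ for some $\psi$ and some sign, add $\pm2^{-t}\psi$ to $u'$. Each step reduces $|u-u'|^2$ by more than $4^{-t}$. So the procedure stops at one of at most $(4N+1)^{4^t}$ vectors $u'$.

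Let $\mathcal H_{it}$ consist of the functions $(u'^\top\Psi_i(x',\cdot)-\tau')_+$, with $x'\in K_t$, such a vector $u'$, and $\tau'\in2^{-t}\mathbb Z\cap[-1,5]$. Let $\mathcal H_{i,-1}=\{0\}$. Then $\log|\mathcal H_{it}|\le C4^td_\lambda\log(3N)$. By (A1), $r\le d_\lambda$ and a union bound, with probability at least $1-\alpha/2$,

$$|\Lambda(h-h')|\le C2^t\sqrt\Gamma\,|h-h'|\tag{A2}$$

for all $i$, all $0\le t\le T$, and all $h\in\mathcal H_{it}$, $h'\in\mathcal H_{i,t-1}$.

*Step 2: chaining from below.* Assume (A2). Let $x\in K(S\cup S')$, with approximations $x^t\in K_t$. Let $\delta_{it}\le2$ be the maximum of $|\Psi_i(x,\cdot)-\Psi_i(x^t,\cdot)|$ over the pooled sample. Assumption 1(b) gives $\|(\delta_{it})_i\|_r\le2^{-t}$. Hence the numbers

$$\gamma_i:=\frac1{T+1}\sum_{t=0}^T(1+2^t\delta_{it})$$

satisfy $\gamma_i\ge1$ and $\|\gamma\|_r\le2$.

Take $|u_i|\le1$ and $\tau\in[-1,1]$. Put $f_i=u_i^\top\Psi_i(x,\cdot)$ and $h=(f_i-\tau)_+$, and let $M$ be the number of nonzero entries of $h$. Use $x^t$, the vector $u'$ from Step 1, and the least grid point $\tau'\ge\tau+\delta_{it}+2^{-t}$. This gives $h_t\in\mathcal H_{it}$ with

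$$0\le h_t\le h\le h_t+2\delta_{it}+3\cdot2^{-t}.$$

In particular, all $h_t$ vanish outside the support of $h$. Apply (A2) to the increments $h_t-h_{t-1}$, where $h_{-1}=0$. For the remainder, use $|\Lambda(h-h_T)|\le M|h-h_T|_\infty$ and $M\le2^T\sqrt M$. Summing gives

$$|\Lambda(h)|\le C\gamma_i(T+1)\sqrt{\Gamma M}.$$

This holds for every $\tau\in[-1,1]$, so Lemma 5 gives $|\mathcal R_N(f_i)-\mathcal R_N'(f_i)|\le C\gamma_i\omega(q_N)$. Thus, for a constant $C_1$, with probability at least $1-\alpha/2$,

$$\big\|\big(\mathcal R_N(f_i)-\mathcal R'_N(f_i)\big)_i\big\|_r\le C_1\omega(q_N)\tag{A3}$$

for all $x\in K(S\cup S')$ and all $|u_i|\le1$.

*Step 3: removing the second sample.* Suppose that $S$ admits $x\in K(S)$ with $\|e(x)\|_r>(C_1+6)\omega(q_N)$. Fix such an $x$, and vectors $u_i$ attaining the $e_i(x)$. By Lemma 4, Markov's inequality and $q_N\ge1/N$,

$$\big\|\big(\mathcal R_N'(f_i)-\mathcal R(f_i)\big)_i\big\|_r\le6\,\omega(q_N)$$

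with conditional probability at least $1/2$. In that case (A3) fails, because $K(S)\subset K(S\cup S')$. Such samples $S$ therefore have probability at most $\alpha$. □

**Proof of Proposition 2.** Put $d_1=\lfloor d/2\rfloor$. In this proof, inner products and distances refer to the norm $\|y\|=|y|/\sqrt{d_1}$. Let $h$ be the largest integer with $4^{h+1}\le e^{d_1/16}$. For large $d$ we have $h\ge\max\{2,d/100\}$. Let $W=\{0,1\}^h$, and let $o$ be the zero word.

*Step 1: a routing graph.* The vertices are the pairs of binary words of length at most $h$, at least one of which has length $h$. For $j\in W$, identify $(j,\emptyset)$ with $(\emptyset,j)$, and call this vertex the *terminal* $a_j$. There are at most $4^{h+1}$ vertices.

For $j,l\in W$, a word $w$ of length less than $h$, and a letter $c\in\{0,1\}$, draw the edges

$$(j,w)\to(j,wc),\qquad(wc,l)\to(w,l),$$

and give them color $c$. Distinct edges of one color have distinct tails and distinct heads. Since $h\ge2$, no two edges join the same two vertices. The parity of the total word length changes along every edge.

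The *route* of $(j,l)$ is the path from $a_j$ to $a_l$ that first writes $l$ and then erases $j$. The routes of a matching $\pi$ have disjoint interiors. Let $G_\pi$ consist of these routes and all terminals. In $G_\pi$, the vertex $a_o$ has no incoming edge and $a_{j(\pi)}$ has no outgoing edge. All other in-degrees and out-degrees equal one.

*Step 2: the embedding.* Represent even vertices by random sign vectors on the first $d_1$ coordinates, and odd vertices by random sign vectors on the next $d_1$ coordinates. The remaining entries are zero. By Hoeffding's inequality and a union bound, some choice has $|\langle v,v'\rangle|\le1/2$ for all distinct vertices. All vertices have norm one, and adjacent vertices are orthogonal.

Put

$$\psi_v(y)=2(1-4\|y-v\|)_+\,v,\qquad v^-=\tfrac67v,\qquad v^+=\tfrac{10}9v .$$

The $\psi_v$ have disjoint supports. The zeros of

$$f_\pi(y):=-y+\sum_{v\in G_\pi}\psi_v(y)$$

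are exactly $0$ and the points $v^\pm$, $v\in G_\pi$.

For an edge $e=(v,v')$, let $I_e=[v^+,v'^-]$. Let $I_o=[0,a_o^-]$. Consider any two of the sets $I_e$, $I_o$, $\{0\}$, $\{v^+\}$, $\{v^-\}$. They involve at most two vertices of each parity, and the Gram matrix of these vertices is at least $I/2$. So their distance is at least $2^{-1/2}$ times the distance between the corresponding sets of coefficient vectors in $\mathbb R^4$.

An interior point of $I_e$ has exactly two nonzero coefficients, and these determine $e$. Hence two distinct sets from the list can meet only at a common endpoint. Only finitely many coefficient configurations occur. There is therefore an absolute $\delta\in(0,1/100]$ such that any two of the sets that are disjoint have distance at least $8\delta$.

Every zero of $f_\pi$ other than $a_{j(\pi)}^+$ is an endpoint of exactly one of the disjoint segments $I_o$ and $I_e$, $e\in G_\pi$.

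*Step 3: cancellation of zeros.* Fix $e=(v,v')$. Every other vertex has distance at least $\sqrt3/2$ from the plane spanned by $v$ and $v'$. So its field $\psi$ vanishes within $2\delta$ of $I_e$.

On this plane, $-y+\psi_v+\psi_{v'}$ is a tangent field. In the basis $(v,v')$ it does not depend on $e$ or $d$. In the closed planar $\delta$-neighborhood $\Omega$ of $I_e$, its only zeros are $v^+$ and $v'^-$. Its Jacobian determinants there are $9$ and $-7$, so its winding number along $\partial\Omega$ is zero.

A nonvanishing field of winding number zero on the boundary of a disc extends to the disc without zeros [14]. By uniform approximation, there is thus a fixed smooth planar field $\bar\psi$, supported in $\Omega$, whose addition removes all zeros in $\Omega$. Let $y^\perp$ be the component of $y$ orthogonal to the plane, and set

$$\psi_e(y)=(1-\|y^\perp\|/\delta)_+\,\bar\psi(y-y^\perp).$$

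Consider $-y+\psi_v+\psi_{v'}+\psi_e$ on the closed $2\delta$-neighborhood of $I_e$. Its orthogonal component is $-y^\perp$, and it has no zero in the plane, so it has no zero at all. Its norm is a fixed continuous function of the two planar coordinates and $\|y^\perp\|$. By compactness, this norm is bounded below by a positive absolute constant.

For $I_o$, put $\psi_o(y)=(1-\operatorname{dist}(y,I_o)/\delta)_+\,a_o$. At $y=ta_o$, the field $-y+\psi_{a_o}+\psi_o$ is a multiple of $a_o$. The multiplier is at least $-t$ for $t<0$, at least $1/7$ on $[0,6/7]$, and at least $7t-6$ on $(6/7,1]$. The same compactness argument gives a positive absolute lower bound on its norm within $2\delta$ of $I_o$.

Let $Y_j=\{y:\|y-a_j^+\|<\delta\}$. These balls are disjoint. Define

$$F_\pi=f_\pi+\psi_o+\sum_{e\in G_\pi}\psi_e.\tag{A4}$$

We have bounded $\|F_\pi\|$ below within $2\delta$ of $I_o$ and of each $I_e$, $e\in G_\pi$. At any other point $y\notin Y_{j(\pi)}$, we have $F_\pi(y)=f_\pi(y)$, and $y$ has distance at least $\delta$ from all zeros of $f_\pi$.

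If $f_\pi(y)=-y$, its norm is at least $\delta$. Otherwise $y$ lies in the support of one $\psi_v$, and compactness applies to the two variables $\langle y,v\rangle$ and $\operatorname{dist}(y,\mathbb Rv)$. Thus $\|F_\pi\|$ is bounded below by a positive absolute constant outside $Y_{j(\pi)}$.

*Step 4: three scalar signals.* Let classes $0$ and $1$ consist of the edges of those colors, and let class $2$ consist of the nonterminal vertices. Put

$$\chi_e(y)=\min\{1,(3-\operatorname{dist}(y,I_e)/\delta)_+\},\qquad\chi_v(y)=\min\{1,(4-12\|y-v\|)_+\}.$$

Each $\chi$ equals one on the support of the corresponding $\psi$. Within a class, the functions $\chi$ have disjoint supports.

Let $g=\psi_o+\sum_{j\in W}\psi_{a_j}$, and let $V_c$ be the sum of the fields $\psi$ over all elements of class $c$. Let $A_c(\cdot,E)$ be the sum of the functions $\chi$ over those elements of class $c$ that lie on the route of some pair in $E$. Then $A_c(\cdot,\pi)V_c$ is the sum of the fields $\psi$ over the elements of class $c$ in $G_\pi$. So (A4) has the form stated in (iii), which proves (iii).

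At a given $y$, at most one element of class $c$ has $\chi(y)>0$, and $\chi(y)=1$ if $V_c(y)\ne0$. If such an element lies on a route of $\pi$, the pair of that route satisfies (ii). Otherwise $A_c(y,E)=0$ for all $E\subset\pi$, and any pair does.

Finally, each $\psi$ is a combination of at most two vectors with entries in $\{0,\pm1\}$. Its coefficients, and the functions $\chi$, are bounded and $\|\cdot\|$-Lipschitz with absolute constants. Sums of functions with disjoint supports keep these constants. Since $\|y\|\le\sqrt{3/d}\,|y|$, this proves (i). □
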